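# A Short Proof and a Correction of the Central Limit Theorem for Spatio-Temporal Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal inference from a single spatio-temporal series needs limit theorems that allow arbitrary spillover and carryover. Zhou, Imai, Lyall and Papadogeorgou (2024) state such a theorem for a Hájek estimator with an estimated propensity score and an intervention lasting $M$ periods. We give a short argument that rests on the classical martingale central limit theorem. For $M=1$, it proves their theorem. For every $M\ge2$, their theorem is false as printed: we give Poisson examples that satisfy its hypotheses, in which the limit has a larger variance or is not normal. The same argument proves a corrected theorem for all $M$, obtained by one substitution in the definition of the covariance matrices.

## 1 Introduction

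Many studies observe treatments and outcomes as point patterns on one region over a long period. A treatment may then affect outcomes at any location and any later time, so there are no independent replicates. Zhou, Imai, Lyall and Papadogeorgou (2024), henceforth ZILP, propose a Hájek estimator of the conditional average treatment effect (CATE) for this setting. Their main result, Theorem 1, states that it is asymptotically normal when the propensity score is estimated.

Their proof stacks the weighted outcomes, weights and scores into one estimating equation. It differentiates the weights twice and verifies the four conditions of a general theorem of Papadogeorgou et al. (2022). It then evaluates a block sandwich matrix and applies the delta method.

We argue directly. Estimating the propensity score multiplies all weights at a given time by one scalar, whose logarithm is a sum over the $M$ intervention periods. The sampling error at that time is also a sum over those periods. One interchange of summation therefore handles both errors, and an exact identity handles the Hájek normalization. We need no general theorem on estimating equations, no bounds on derivatives of the weights, and no overlap away from the true parameter.

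The argument also exposes an error. ZILP treat the centered weighted outcomes as martingale differences, which they need not be when intervention windows overlap. We prove their statement for $M=1$, disprove it for every $M\ge2$, and prove a corrected statement for all $M$. Throughout, we read their hypotheses with the conventions that their own proof uses. Appendix C lists these.

**Related Literature.** The closest work is Dempsey and Huch (2026), who identify the same failure of the martingale property in Bojinov and Shephard (2019). They repair it with the decomposition of Gordin (1969), and our increment $D_t$ is the one they use. Their limit theorems concern sums of lag martingale differences, which corresponds here to a known propensity score. We apply the same regrouping to the error from estimating that score.

The variance reduction from estimating a parameter is classical (Pierce, 1982; Henmi et al., 2007). H. Zhou et al. (2025) describe it as a projection for independent trajectories. Our Lemma 1 is a lagged version of a standard comparison between sums and their conditional expectations (Hall and Heyde, 1980, Chapter 2), and its proof uses the stopping device of Lenglart (1977).

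## 2 The Methodology and Its Limit Theory

In this section, we recall the estimand and estimator of ZILP and state our results. The proofs are in the appendix.

### 2.1 Setup

Let $W_t$ be the treatment pattern at time $t$. Let $\mathcal H_t$ be the $\sigma$-field generated by $W_1,\dots,W_t$ and all potential outcomes and covariates, and write $E_t=E(\cdot\mid\mathcal H_t)$. Fix $M\ge1$ and put $n=T-M+1$.

Unmarked sums run over $t=M,\dots,T$, and limits are taken as $T\to\infty$. The letter $C$ denotes a nonrandom constant that does not depend on $t$ or $T$.

### 2.2 Causal estimands

Let $N_t\in\mathbb R^p$ count the outcome events in $p$ pixels. The rows of the $p\times L$ matrix $Z_t$ are basis functions of the moderators. These are measured before the intervention begins, so $Z_t$ is $\mathcal H_{t-M}$-measurable. Put
$$b_t=(Z_t^\top Z_t)^{-1}Z_t^\top N_t .$$
Let $\beta_t'$ be the mean of $b_t$ when $W_1,\dots,W_{t-M}$ are held fixed and the next $M$ treatments are drawn independently from the intervention density $f_{h'}$. Define $\beta_t''$ likewise from $f_{h''}$.

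The projected CATE coefficient is $\beta_t^*=\beta_t''-\beta_t'$, and the target is $\bar\beta^*=n^{-1}\sum\beta_t^*$. ZILP first average the effects over pixels with equal moderator values, which leaves the least squares coefficient unchanged.

### 2.3 Assumptions

Let $e_t(\cdot\,;\gamma)$, $\gamma\in\mathbb R^K$, be a model for the density of $W_t$ given the observed history.

**Assumption 1** (Unconfoundedness and correct specification). Given $\mathcal H_{t-1}$, the treatment $W_t$ has density $e_t(\cdot\,;\gamma^*)$.

**Assumption 2** (Overlap and boundedness). We have $f_{h'},f_{h''}\le Ce_t(\cdot\,;\gamma^*)$ and $\|b_t\|\le C$.

Write $\ell_t(\gamma)=\log e_t(W_t;\gamma)$ and $\psi_t=\nabla\ell_t(\gamma^*)$. Assumption R in Appendix A.1 gives the usual likelihood regularity conditions and defines the limiting information matrix $V_{ps}$.

### 2.4 Two-step estimation procedure

Let $\hat\gamma$ solve $\sum\nabla\ell_t(\gamma)=0$. Define
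$$\rho_t'(\gamma)=\prod_{j=t-M+1}^t\frac{f_{h'}(W_j)}{e_j(W_j;\gamma)},$$
and define $\rho_t''(\gamma)$ likewise. ZILP regress contrasts of stabilized pseudo-outcomes on $Z_t$ and average the coefficients $\hat\beta_t^H$. Since least squares is linear in the response, this average is
$$\bar\beta=\frac1n\sum\hat\beta_t^H=\frac{\sum\rho_t''(\hat\gamma)b_t}{\sum\rho_t''(\hat\gamma)}-\frac{\sum\rho_t'(\hat\gamma)b_t}{\sum\rho_t'(\hat\gamma)}.\tag{1}$$
Stack the four summands in the column vector
$$A_t(\gamma)=\big(\rho_t'(\gamma)b_t,\ \rho_t''(\gamma)b_t,\ \rho_t'(\gamma),\ \rho_t''(\gamma)\big),\qquad A_t=A_t(\gamma^*).$$
The vector $A_t$ is bounded and $\mathcal H_t$-measurable. Given $\mathcal H_{t-M}$, the joint density of $W_{t-M+1},\dots,W_t$ cancels the denominator of the weights, so
$$E_{t-M}A_t=(\beta_t',\beta_t'',1,1).\tag{2}$$
Finally, put $\mu'=n^{-1}\sum\beta_t'$, $\mu''=n^{-1}\sum\beta_t''$ and $J_T=[\,I,\ -I,\ -\mu',\ \mu''\,]$.

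### 2.5 Asymptotic properties

Let $s_t=A_t-E_{t-M}A_t$. ZILP assume that the limits
$$\widetilde V^H=\operatorname{plim}\frac1n\sum E_{t-M}(s_ts_t^\top),\qquad U^H=\operatorname{plim}\frac1n\sum E_{t-M}(\psi_ts_t^\top)\tag{3}$$
exist. With $J=\operatorname{plim}J_T$, their Theorem 1 asserts that
$$\sqrt n(\bar\beta-\bar\beta^*)\xrightarrow{d}N\Big(0,\ J\big\{\widetilde V^H-(U^H)^\top V_{ps}^{-1}U^H\big\}J^\top\Big).\tag{4}$$

The treatment $W_t$ enters the weights of $A_t,\dots,A_{t+M-1}$. We therefore define
$$B_t=A_t+\dots+A_{t+M-1},\qquad D_t=E_tB_t-E_{t-1}B_t .$$
The $D_t$ are bounded martingale differences. The correction is to substitute $D_t$ for $s_t$ in (3):
$$\widetilde V_T=\frac1n\sum E_{t-M}(D_tD_t^\top),\qquad U_T=\frac1n\sum E_{t-M}(\psi_tD_t^\top).$$

**Theorem 1** (Asymptotic normality with the estimated propensity score). *Let $M\ge1$, and let Assumptions 1, 2 and R hold.*

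*(a) The estimator satisfies*
$$\sqrt n(\bar\beta-\bar\beta^*)=-J_T\,\frac1{\sqrt n}\sum\big(D_t-U_T^\top V_{ps}^{-1}\psi_t\big)+o_p(1).$$

*(b) If $(\widetilde V_T,U_T,J_T)$ converges in probability to a nonrandom limit $(\widetilde V,U,J)$, then*
$$\sqrt n(\bar\beta-\bar\beta^*)\xrightarrow{d}N\Big(0,\ J\big\{\widetilde V-U^\top V_{ps}^{-1}U\big\}J^\top\Big).$$

When $M=1$, we have $D_t=s_t$, so **part (b) is then ZILP's Theorem 1**. Part (a) holds under their hypotheses for every $M$.

For $M\ge2$, their proof uses the filtration $\mathcal F_t=\mathcal H_{t-M+1}$, to which $s_t$ is not adapted. The next result shows that this gap cannot be filled.

**Proposition 1** (Failure for multi-period interventions). *Let $M\ge2$, $v=4(2^M-1)$ and $c=4(2^{M-1}-1)$. There are two models that satisfy all hypotheses of ZILP's Theorem 1 and for which (4) asserts the limit $N(0,v)$. The actual limit is $N(0,v+c)$ in the first model and*
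$$\tfrac12N(0,v+c)+\tfrac12N(0,v-c)$$
*in the second.*

The second limit is not normal. Hence changing the variance formula alone cannot repair (4). The convergence hypothesis (3) must change too, as it does in Theorem 1(b).

In the first model, ZILP's variance upper bound also equals $v$. For $M=2$, the bound is 12 and the true variance is 16. A nominal 95% interval based on the bound has limiting coverage $2\Phi(1.96\sqrt{3/4})-1\approx0.91$.

Their efficiency comparison remains true, and their bound becomes valid after multiplication by $M$.

**Corollary 1** (Efficiency and variance bound). *Under the conditions of Theorem 1(b), the estimator that uses the true propensity score has limit $N(0,J\widetilde VJ^\top)$. If $\widetilde V^H$ in (3) also exists, then in the positive semidefinite order*
$$\widetilde V-U^\top V_{ps}^{-1}U\ \preceq\ \widetilde V\ \preceq\ M\widetilde V^H .$$

## 3 Discussion

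We have obtained the limit of the Hájek estimator by grouping its errors according to the time of treatment. The proof uses the interventions only through identity (2), the fact that $A_t$ is bounded and adapted, and the fact that $\gamma$ enters only the denominator of the weights. It therefore also covers ZILP's dependent and adaptive interventions. The factor $M$ in Corollary 1 can be conservative, and we do not address sharper estimable bounds.

---

# Supplementary Appendix

## A Asymptotic properties of the Hájek estimator

### A.1 Regularity conditions

**Assumption R** (Propensity score model). The functions $\ell_t$ are three times continuously differentiable on a fixed ball around $\gamma^*$, and the following hold.

1. $E\|\psi_t\|^2<\infty$, $E_{t-1}\psi_t=0$, and $n^{-1}\sum E_{t-M}(\psi_t\psi_t^\top)\xrightarrow{p}V_{ps}$, a nonrandom positive definite matrix.
2. For every $\epsilon>0$, $\ n^{-1}\sum E_{t-M}\big(\|\psi_t\|^21\{\|\psi_t\|>\epsilon\sqrt n\}\big)\xrightarrow{p}0$.
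3. The matrices $\zeta_t=\nabla^2\ell_t(\gamma^*)+E_{t-M}(\psi_t\psi_t^\top)$ satisfy $\sum\zeta_t=o_p(n)$ and $\sum\|\zeta_t\|^2=o_p(n^2)$.
4. The third derivatives of $\ell_t$ are bounded on the ball by $G_t$, where $\sum G_t=O_p(n)$.
5. The root $\hat\gamma$ is consistent for $\gamma^*$.

We call these R1–R5. Appendix C obtains them from the conditions used by ZILP.

### A.2 An averaging lemma

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device). Let $\xi_t$ be square-integrable vector martingale differences. Suppose that, for a nonrandom $\Sigma$ and every $\epsilon>0$,
$$\frac1n\sum E_{t-1}(\xi_t\xi_t^\top)\xrightarrow{p}\Sigma,\qquad\frac1n\sum E_{t-1}\big(\|\xi_t\|^21\{\|\xi_t\|>\epsilon\sqrt n\}\big)\xrightarrow{p}0.\tag{5}$$
Then $n^{-1/2}\sum\xi_t\xrightarrow{d}N(0,\Sigma)$.

**Lemma 1.** *Suppose that R1 and R2 hold.*

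*(i) Let $X_t$, which may depend on $T$, be $\mathcal H_{t+M}$-measurable with $|X_t|\le C(1+\|\psi_t\|^2)$. Then $\sum X_t$, $\sum E_{t-1}X_t$ and $\sum E_{t-M}X_t$ differ by $o_p(n)$.*

*(ii) Let $\xi_t$ be martingale differences with $\|\xi_t\|\le C(1+\|\psi_t\|)$. If $n^{-1}\sum E_{t-M}(\xi_t\xi_t^\top)\xrightarrow{p}\Sigma$ with $\Sigma$ nonrandom, then $n^{-1/2}\sum\xi_t\xrightarrow{d}N(0,\Sigma)$.*

**Proof.** (i) Write $X_t/n=x_t+y_t$, where $x_t=(X_t/n)1\{|X_t|\le n\}$, and put
$$q_t=E_{t-M}(x_t^2+|y_t|)=E_{t-M}\min(X_t^2/n^2,\ |X_t|/n).$$
Use the first entry of the minimum when $\|\psi_t\|\le\epsilon\sqrt n$, and the second otherwise. By R1 and R2, $\sum q_t\le C\epsilon^2+o_p(1)$, with $C$ independent of $\epsilon$. Hence $\sum q_t\xrightarrow{p}0$.

Fix $\delta>0$ and let $I_t=1\{q_M+\dots+q_t\le\delta\}$. Then $I_t$ is $\mathcal H_{t-M}$-measurable and $\sum I_tq_t\le\delta$. With probability tending to one, every $I_t$ equals one.

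Let $\Pi_t$ denote either $\mathrm{Id}-E_{t-M}$ or $E_{t-1}-E_{t-M}$. The variable $I_t\Pi_tx_t$ is $\mathcal H_{t+M}$-measurable and has mean zero given $\mathcal H_{t-M}$. Two such variables are thus orthogonal when their indices differ by at least $2M$. Consequently,
$$E\Big(\sum I_t\Pi_tx_t\Big)^2\le4M\,E\sum I_tx_t^2\le4M\delta,\qquad E\Big|\sum I_t\Pi_ty_t\Big|\le2E\sum I_t|y_t|\le2\delta .$$
Since $\delta$ is arbitrary, Markov's inequality gives $n^{-1}\sum\Pi_tX_t\xrightarrow{p}0$.

(ii) For large $n$, the event $\|\xi_t\|>\epsilon\sqrt n$ forces $\|\psi_t\|\ge1$, and hence $\|\xi_t\|\le2C\|\psi_t\|$. By the hypothesis and R2, both conditions in (5) hold with $E_{t-M}$ in place of $E_{t-1}$. Part (i), applied entrywise, gives (5) itself. ∎

### A.3 Proof of Theorem 1

Put $u=\hat\gamma-\gamma^*$. By R5, we may work on the event that $\hat\gamma$ lies in the ball of Assumption R.

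**Step 1: The score equation.** Lemma 1 gives $\sum\psi_t=O_p(\sqrt n)$ and $\sum\|\psi_t\|^2=O_p(n)$. By R1 and R3, $n^{-1}\sum\nabla^2\ell_t(\gamma^*)\xrightarrow{p}-V_{ps}$. Expanding the score equation with R4 and R5 gives
$$0=n^{-1}\sum\psi_t-V_{ps}u+o_p(\|u\|).$$
Therefore
$$u=O_p(n^{-1/2}),\qquad nu=V_{ps}^{-1}\sum\psi_t+o_p(\sqrt n).\tag{6}$$

**Step 2: The estimated weights.** Let $\lambda_t=\ell_t(\hat\gamma)-\ell_t(\gamma^*)$. For $t\ge M$, Taylor's formula gives
$$|\lambda_t-\psi_t^\top u|\le C\|u\|^2\|\zeta_t\|+C\|u\|^2\big(E_{t-M}\|\psi_t\|^2+G_t\big).$$
By (6) and R3, the first terms on the right have sum of squares $o_p(1)$, and so have sum $o_p(\sqrt n)$. By R1 and R4, the second terms have sum $O_p(1)$, and so have sum of squares $O_p(1)$. Also, $\lambda_1,\dots,\lambda_{M-1}$ are $o_p(1)$ by continuity. Thus
$$\sum|\lambda_t-\psi_t^\top u|=o_p(\sqrt n),\qquad\sum_{j=1}^T\lambda_j^2=O_p(1).\tag{7}$$

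By the definition of the weights,
$$A_t(\hat\gamma)=A_te^{-\Lambda_t},\qquad\Lambda_t=\lambda_{t-M+1}+\dots+\lambda_t .$$
By (7), $\sum\Lambda_t^2=O_p(1)$, and in particular $\max_t|\Lambda_t|=O_p(1)$. Since $|e^{-x}-1+x|\le x^2e^{|x|}$ and $A_t$ is bounded,
$$\sum A_t(\hat\gamma)=\sum(A_t-\Lambda_tA_t)+O_p(1).$$

**Step 3: Regrouping by treatment time.** Let $S=n^{-1}\sum\{A_t(\hat\gamma)-E_{t-M}A_t\}$. Telescope $A_t-E_{t-M}A_t$ and interchange the sums:
$$\begin{aligned}nS&=\sum_{t=M}^T\ \sum_{j=t-M+1}^t\big(E_jA_t-E_{j-1}A_t-\lambda_jA_t\big)+O_p(1)\\&=\sum_{j=M}^T(D_j-\lambda_jB_j)+O_p(1).\end{aligned}\tag{8}$$
The two lines differ by at most $M^2$ boundary terms, those with $j<M$ or $t>T$. Each is $O_p(1)$ by (7).

The score $\psi_t$ is $\mathcal H_t$-measurable and $E_{t-1}\psi_t=0$. Hence $E_{t-1}(B_t\psi_t^\top)=E_{t-1}(D_t\psi_t^\top)$. Lemma 1(i) then gives
$$n^{-1}\sum B_t\psi_t^\top=U_T^\top+o_p(1),$$
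and $U_T=O_p(1)$ by R1. By (7), we may replace $\lambda_j$ with $\psi_j^\top u$ in (8) at a cost of $o_p(\sqrt n)$. Substituting (6) yields
$$\sqrt n\,S=\frac1{\sqrt n}\sum\big(D_t-U_T^\top V_{ps}^{-1}\psi_t\big)+o_p(1).\tag{9}$$
The $D_t$ are bounded and orthogonal, so this also shows that $S=O_p(n^{-1/2})$.

**Step 4: The normalization.** Split $S=(S_1,S_2,S_3,S_4)$ into the same blocks as $A_t$. By (2),
$$\frac{\sum\rho_t'(\hat\gamma)b_t}{\sum\rho_t'(\hat\gamma)}-\mu'=\frac{S_1-\mu'S_3}{1+S_3}=S_1-\mu'S_3+O_p(n^{-1}),$$
since $\mu'$ is bounded. The same holds for $h''$, so $\bar\beta-\bar\beta^*=-J_TS+O_p(n^{-1})$. Together with (9), this proves (a).

For (b), replace $J_T$ and $U_T$ by their limits in (a), which costs $o_p(1)$. Apply Lemma 1(ii) to $\xi_t=D_t-U^\top V_{ps}^{-1}\psi_t$. Its limiting covariance is
$$\widetilde V-2U^\top V_{ps}^{-1}U+U^\top V_{ps}^{-1}V_{ps}V_{ps}^{-1}U=\widetilde V-U^\top V_{ps}^{-1}U.\qquad∎$$

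### A.4 Proof of Corollary 1

With the true propensity score, every $\lambda_j$ in (8) is zero, and Step 4 applies with $\xi_t=D_t$. The first inequality holds because $V_{ps}$ is positive definite.

For the second, put $d_{t,k}=(E_{t-k}-E_{t-k-1})A_t$ for $0\le k<M$. Then $D_t=\sum_kd_{t+k,k}$ and $s_t=\sum_kd_{t,k}$. The Cauchy–Schwarz inequality and a shift of indices give
$$\frac1n\sum D_tD_t^\top\preceq\frac Mn\sum_{t=M}^T\sum_{k=0}^{M-1}d_{t,k}d_{t,k}^\top+O(n^{-1}).$$
By orthogonality, $E_{t-M}\sum_kd_{t,k}d_{t,k}^\top=E_{t-M}(s_ts_t^\top)$. By Lemma 1(i), the two sides converge in probability to $\widetilde V$ and $M\widetilde V^H$. ∎

## B Proof of Proposition 1

**The models.** Let the region consist of three cells, each of area $\log2$. The treatments are independent Poisson processes of constant intensity $e^\gamma$, with $\gamma^*=0$. Each cell is empty with probability $1/2$.

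Let $\eta_t'$ and $\eta_t''$ indicate that $W_t$ has no point in the first and second cell, respectively. Let $\varepsilon_t=1$ if the third cell is empty and $\varepsilon_t=-1$ otherwise, with $\varepsilon_0=1$.

The intervention intensity $h'$ is zero on the first cell and one elsewhere. The intensity $h''$ is zero on the second cell and one elsewhere. At $\gamma^*$, the weights are
$$\rho_t'=\prod_{j=t-M+1}^t2\eta_j',\qquad\rho_t''=\prod_{j=t-M+1}^t2\eta_j''.$$
Take one pixel and $Z_t=1$, and let the number of outcome events be
$$b_t=2+\varepsilon_t+\sigma\varepsilon_{t-1}\in\{0,2,4\}.$$
The first model has $\sigma=1$, and the second has $\sigma=\varepsilon_1$. We also use $\sigma=-1$ as an auxiliary model. Neither intervention changes the third cell, so in each case $\beta_t^*=0$ and $J=(1,-1,-2,2)$.

**The hypotheses.** Unconfoundedness, overlap and boundedness are immediate. The scores $\psi_t=|W_t|-3\log2$ are independent centered Poisson variables with a common law. The higher derivatives of $\ell_t$ are nonrandom and do not depend on $t$. The root $\hat\gamma=\log\{\sum|W_t|/(3n\log2)\}$ is consistent. Hence Assumption R and ZILP's Assumption A.2 hold. Their Assumption A.5(b) holds because $\partial_\gamma A_t(\gamma^*)=-A_t\sum_{j=t-M+1}^t\psi_j$ is bounded in $L^1$.

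Let $t>M$. Since $M\ge2$, the symmetric sign $\varepsilon_{t-1}$ is independent of $(\mathcal H_{t-M},W_t,\rho_t',\rho_t'')$. The conditional law of $(A_t,\psi_t)$ given $\mathcal H_{t-M}$ is therefore one fixed law, common to all three models. So the limits (3) exist and agree across the models.

This law has a nonsingular covariance matrix. Indeed, suppose that
$$\rho_t'(a_1b_t+a_3)+\rho_t''(a_2b_t+a_4)+a_5\psi_t$$
is almost surely constant. Only $\psi_t$ is unbounded, so $a_5=0$. Both weights can vanish together, so the constant is zero. Either weight can be the only nonzero one while $b_t$ takes any of its three values, so $a_1=\dots=a_4=0$. This verifies the remaining hypotheses, ZILP's A.1(b), A.4 and A.5(a).

**The limit for constant $\sigma$.** Put
$$X_t=-JA_t=-Js_t=(\rho_t''-\rho_t')(\varepsilon_t+\sigma\varepsilon_{t-1}).$$
For $0\le k\le M$, we have $E(\rho_t'\rho_{t+k}')=2^{M-k}$ and $E(\rho_t'\rho_{t+k}'')=1$. Since the cells are independent,
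$$EX_t^2=v,\qquad2E(X_tX_{t+1})=\sigma c,\qquad E(X_tX_{t+k})=0\quad(k\ge2).$$

The pair $(D_t,\psi_t)$ is a fixed function of $W_{t-M+1},\dots,W_t$. Hence $\widetilde V_T$ and $U_T$ are constant, and Theorem 1(b) applies. Exchanging the first two cells at all times preserves the law of the treatments and fixes $\psi_t$, but it reverses the signs of $Js_t$ and $JD_t$. Thus $J(U^H)^\top=JU^\top=0$.

The variance asserted in (4) is therefore $E(Js_t)^2=v$. ZILP's variance bound is $E(JA_t)^2=v$ as well. On the other hand, the regrouping in (8) shows that $\sum(s_t-D_t)$ is bounded. The true variance is thus
$$J\widetilde VJ^\top=\lim\frac1nE\Big(\sum X_t\Big)^2=v+\sigma c .$$

**The limit for $\sigma=\varepsilon_1$.** Delete the term $t=M$ from the four sums in (1). This changes $\bar\beta$ by $O_p(n^{-1})$. For each constant $\sigma$, the resulting statistic depends only on $W_2,W_3,\dots$, so it is independent of $\varepsilon_1$. Conditioning on $\varepsilon_1$ gives the stated mixture. Its variance is $v$ and its fourth moment is $3(v^2+c^2)>3v^2$, so it is not normal. ∎

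## C Relation to the original regularity conditions

ZILP's Theorem 1 invokes their Assumptions 1, 2, A.1, A.2, A.4 and A.5. Their statement and proof also rely on the following conventions, which we have made explicit. The models of Appendix B satisfy all of them.

- **History.** The complete history at time $t$ contains the treatments through $W_t$, as in their Appendix B.4.
- **The matrix $J$.** They define $J$ by the formula for $J_T$, which depends on $T$. In a limiting law, we read it as its nonrandom limit. Theorem 1(a) does not need this convention.
- **Boundedness.** Their Appendices B.4 and C.4 take the regression coefficients to be uniformly bounded. This follows from A.1(a) when the nonsingularity of $Z_t^\top Z_t$ is uniform in $t$.
- **Score identities.** The identity $\int e_t(w;\gamma)\,dw=1$ may be differentiated twice under the integral. This gives $E_{t-1}\psi_t=0$ and $E_{t-1}\nabla^2\ell_t(\gamma^*)=-E_{t-1}(\psi_t\psi_t^\top)$, both used in their Appendix B.6.
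- **The envelope.** The integrable envelope in A.2.3 has mean bounded uniformly in $t$. This gives R4.
- **The root.** Their Appendix B.6 takes $\hat\gamma$ to be consistent, which is R5.

The last convention only selects a root, by the argument of Cramér (1946). Under R1–R4, uniformly on the sphere $\|u\|=n^{-1/4}$,
$$n^{-1}\sum\{\ell_t(\gamma^*+u)-\ell_t(\gamma^*)\}=-\tfrac12u^\top V_{ps}u+o_p(n^{-1/2}).$$
With probability tending to one, a local maximum therefore lies inside this sphere.

With these conventions, their hypotheses give our Assumptions 1 and 2, and A.2.1 gives R1 and R2. It remains to check R3. The score identities imply $\zeta_t=\nabla^2\ell_t(\gamma^*)-E_{t-M}\nabla^2\ell_t(\gamma^*)$. For each entry of this matrix, again written $\zeta_t$, A.2.2 requires
$$\sum t^{-r}E_{t-M}|\zeta_t|^r\xrightarrow{p}0\quad\text{for some }0<r\le2 .$$
These partial sums are nonnegative and nondecreasing. The printed condition thus forces $\zeta_t=0$, and R3 is immediate.

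The intended condition is presumably that the series converges almost surely. This also implies R3. By Kronecker's lemma, $q_t=E_{t-M}|\zeta_t/n|^r$ satisfies $\sum q_t\to0$. Defining $I_t$ from these $q_t$ as in Lemma 1 gives $E\sum I_t|\zeta_t/n|^r\le\delta$, and hence $\sum|\zeta_t/n|^r\xrightarrow{p}0$. This yields the second half of R3, and also the first half when $r\le1$. When $1<r\le2$, we have $\min(x^2,|x|)\le|x|^r$, so the proof of Lemma 1(i) applies to $X_t=\zeta_t$ and yields the first half.

Finally, for $M=1$, the convergence of $\widetilde V_T$ and $U_T$ is exactly what A.4 and A.5(a) assume. We use neither their positive definiteness requirements nor A.5(b).
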